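# Large latent states do not rescue gradient flow in deep single-channel linear state space models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smékal et al. (2024) showed that a larger latent state speeds up learning in a one-layer linear state space model (SSM) with fixed poles and symmetric initialization. We show that no such guarantee extends to stacks of single-channel layers. Fix a depth $K\ge3$, a tolerance $\delta>0$, and any distribution of real poles that has compact support in $(-1,1)$ and is not a point mass. We construct a stationary regression task that $2K$ states solve exactly and on which gradient flow fails. For every sufficiently small random initialization and every sufficiently large state size, with probability at least $1-\delta$, the population loss never falls below $1-\delta$ times that of the zero predictor. At depth two the fraction is $1/2-\delta$. The poles may be trained. The cause is that all layers acquire nearly the same real zero, which no continuous descent can remove.

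## 1 Introduction

Deep SSMs are built by stacking linear recurrences (Gu et al., 2022). Smékal et al. (2024) studied their training in the frequency domain. For one layer with a fixed transition matrix and symmetric initialization, they recovered the deep linear network dynamics of Saxe et al. (2014) and found a convergence time inversely proportional to the state size $N$. They also derived the $K$-layer equations, leaving their analysis and the dynamics of the transition matrix open. Sufficiently wide, fully connected linear networks have no spurious local minima (Kawaguchi, 2016; Laurent and von Brecht, 2018), so one might expect a large latent state to make a deep linear SSM trainable.

We show that it does not. Our results concern real diagonal single-channel layers, trained by gradient flow from a random initialization that is small relative to the target.

- For any non-degenerate, compactly supported distribution of stable poles, we construct a realizable task on which, for all large $N$ and with probability near one, almost all of the loss remains forever when $K\ge3$. Almost half remains when $K=2$. If the poles are initialized near zero, white-noise inputs suffice, with one fifth in place of one half (Theorem 5).
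- For sequences of finite length $L$ and fixed poles, the failure lasts for a time exponential in $L$, for all large $N$ up to an exponential in $L$ (Proposition 6).
- Depth is responsible. If the pole distribution has infinite support, one layer learns the same tasks to any fixed accuracy in time $O(1/N)$ (Proposition 7). At depth two, a local minimum that survives the addition of states retains at most $4/5$ of the loss (Proposition 8).

The closest earlier work is by Kohn et al. (2022) on linear convolutional networks with fixed filter sizes. They showed that repeated real roots can create non-global local minima, and their theory and experiments indicate a bias toward repeated filters. We take this mechanism from them. What we add is a barrier that is independent of model size and a proof that random initialization leads behind it with high probability. Diederen et al. (2026) prove that gradient flow on such networks converges to a critical point, without determining its loss. Known difficulties for a single SSM layer include exponentially large weights (Ran-Milo et al., 2024) and ill-conditioned pole learning (Morgan et al., 2026). We know of no earlier proof that a deep linear SSM fails permanently from typical initializations at all large state sizes. Proofs are in Appendices A–C.

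## 2 Stacked state space models in the Fourier domain

Each of the $K$ layers is a single-input, single-output recurrence $x_n=Ax_{n-1}+Bu_n$, $y_n=Cx_n$, with $A$ real, diagonal and of size $N$. With $z=e^{-j\omega}$, layer $l$ and the whole stack have frequency responses

$$
h_l(z)=\sum_{i=1}^N b_{li}c_{li}\,g_{a_{li}}(z),\qquad g_a(z)=\frac1{1-az},\qquad H=h_1\cdots h_K .
$$

A *task* is a pair $(W,T)$. The input is white noise filtered by $W$, and the target is the output of a one-layer SSM $T$, the *teacher*. The population loss and the loss of the zero predictor are

$$
\mathcal L=\tfrac12\|(H-T)W\|^2,\qquad \mathcal L_0=\tfrac12\|TW\|^2, \tag{1}
$$

where $\|\cdot\|$ is the normalized $L^2$ norm on the unit circle. We run gradient flow $\dot\theta=-\nabla\mathcal L$ on all the matrices $C$, with $A$ and $B$ each either trained or frozen. The flow is considered for as long as it exists with all poles in $(-1,1)$.

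At initialization all parameters are independent. We take $c_{li}\sim\mathcal N(0,s^2/N)$ and draw $b_{li}$ from a fixed law with $\mathbb E b^2=1$. The poles come from samples $\alpha_{li}$ of a compactly supported law $\nu$ that is not a point mass. There are two settings, each with a small parameter $\varepsilon$.

**(S) Smooth input, arbitrary poles.** Here $\operatorname{supp}\nu\subset(-1,1)$ and $a_{li}=\alpha_{li}$. With $z_0=(1-\varepsilon)/(1+\varepsilon)$, set

$$
\zeta=\frac{z-z_0}{1-z_0z},\qquad m=\frac{1+\zeta}2,\qquad W=\frac{\sqrt{1-z_0^2}}{1-z_0z}\,m^K .
$$

The input is a low-pass ARMA process with correlation time of order $1/\varepsilon$.

**(W) White input, clustered poles.** Here $a_{li}=\varepsilon\alpha_{li}$, $\zeta=z$, and $m=W=1$.

In both settings, regard $f_l=mh_l$, $Y_\varepsilon=m^KT$ and $G_\alpha=mg_a$ as functions of $\zeta$. A change of variables gives

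$$
\mathcal L=\tfrac12\|F-Y_\varepsilon\|^2,\qquad F=f_1\cdots f_K .
$$

Let $X$ be the Hardy space $H^{2K}$ of functions with real Taylor coefficients. By Hölder's inequality, $\|F\|\le\prod_l\|f_l\|_X$. Define $J:L^2(\nu)\to X$ by $Jw=\int w(\alpha)G_\alpha\,d\nu(\alpha)$, and let $\Pi$ be the plane of real polynomials in $\zeta$ of degree at most one.

**Proposition 1.** *There are orthonormal $p,q\in L^2(\nu)$ and a basis $\phi,\psi$ of $\Pi$, all independent of $\varepsilon$ and with $\phi$ a positive multiple of $m$, such that as $\varepsilon\to0$,*

$$
\phi_\varepsilon:=Jp=\phi+O(\varepsilon),\qquad \psi_\varepsilon:=\varepsilon^{-1}Jq\to\psi,\qquad \big\|J|_{\{p,q\}^\perp}\big\|=o(\varepsilon).
$$

*Moreover $|G_\alpha-p(\alpha)\phi_\varepsilon|=O(\varepsilon)$, uniformly on the circle and over $\alpha\in\operatorname{supp}\nu$.*

As $N\to\infty$ with time multiplied by $N$, the layers follow the flow

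$$
\dot f_l=JJ^*D_l,\qquad D_l[g]=\Big\langle Y_\varepsilon-F,\ g\prod_{k\ne l}f_k\Big\rangle \tag{2}
$$

on bounded time intervals (Lemma 9). Equivalently, $f_l=f_l(0)+Jw_l$, where $w=(w_l)$ follows the gradient flow of $\mathcal L$ from $w=0$. The energy bound $\|w(t)\|^2\le t\mathcal L(0)$ shows that (2) exists for all time. By Proposition 1, a layer learns along $\phi$ at rate $1$, along $\psi$ at rate $\varepsilon^2$, and in all other directions more slowly.

## 3 Learning dynamics of tied layers

Our teachers approximate the target

$$
Y=P^K+E,\qquad P=\zeta+\gamma,\qquad E=\frac{\beta\,\zeta^{K-2}}{(1+\gamma\zeta)^{K-1}}+\frac{M}{1+\gamma\zeta}, \tag{3}
$$

where $0\le\gamma<1$, $\beta>0$, and $M=0$ if $K=2$. Write $F_k$ for the $k$-th Taylor coefficient of $F$ at $-\gamma$. Then

$$
\langle E,F\rangle=\beta F_{K-2}+MF_0,
$$

and in particular $E\perp P^K$. Let $\Lambda$ be the norm of the functional $F\mapsto F_{K-1}$ on $H^2$.

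The simplest case is $K=2$ and $Y=\beta+\zeta^2$. The target has the complex zeros $\pm j\sqrt\beta$. If each layer has its own real zero near the origin, these zeros cannot become a complex pair, because each layer has real coefficients. The next proposition turns this observation into a barrier that does not involve $N$.

**Proposition 2 (trap).** *Suppose $\beta\Lambda^2<1$. There are $\kappa>0$ and a neighborhood $\mathcal U$ of $(P,\dots,P)$ in $X^K$ with the following property. Let $\|Y'-Y\|\le\kappa$, and consider any continuous path in $X^K$ that starts in $\mathcal U$ and along which $\|F-Y'\|$ never exceeds its initial value by more than $\kappa$. Then $\|F-Y\|\ge\|E\|$ along the whole path.*

Once the model is in $\mathcal U$, therefore, no continuous descent escapes, even if it adds states or uses stable complex-conjugate poles.

To see how the model gets there, first consider *tied* solutions of (2), in which all layers equal one function $f$. On time scales of order one, $f\approx x\phi$ with

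$$
\dot x=(\sigma-\eta x^K)x^{K-1},\qquad \sigma=\langle Y,\phi^K\rangle,\quad\eta=\|\phi^K\|^2. \tag{4}
$$

This is the scalar equation of Saxe et al. (2014) and Smékal et al. (2024). On the slower scale $\varepsilon^{-2}$, the layer turns within the plane $\Pi$ toward $P$. Set

$$
\rho_K=1\ \text{ for }K\ge3,\qquad \rho_2=\tfrac12\ \text{ in (S)},\qquad \rho_2=\tfrac15\ \text{ in (W)}.
$$

**Proposition 3.** *For every $\delta>0$, in either setting, the constants in (3) can be chosen so that:*

1. *$\beta\Lambda^2<1$, $\sigma>0$, and $\|E\|^2\ge(\rho_K-\delta/2)\|Y\|^2$.*
2. *For every small $\varepsilon$ there is a teacher with at most $2K$ states such that $\|Y_\varepsilon-Y\|\le\varepsilon$.*
3. *Fix $r>0$ and a neighborhood of $P$ in $X$. For all small $\varepsilon$, every tied solution with $\|f(0)-r\phi\|_X\le\sqrt\varepsilon$ visits that neighborhood within a time that is bounded for fixed $\varepsilon$.*

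From now on, $Y$ and $Y_\varepsilon$ are as in Proposition 3.

## 4 Learning dynamics at large latent state sizes

Independently initialized layers are not tied. They become nearly so, up to sign, while escaping from the origin.

**Proposition 4.** *Fix $C_0>0$ and a compact set $\mathcal C\subset\mathbb R^K$ of vectors whose entries have distinct nonzero absolute values. There are $r,C>0$ such that the following holds for all small $\varepsilon$ and $s$. Suppose that a solution of (2) starts at*

$$
f_l(0)=s(\xi_l\phi_\varepsilon+n_l),\qquad \xi\in\mathcal C,\quad \|n_l\|_X\le C_0\varepsilon. \tag{5}
$$

*Then at a time bounded in terms of $s$, and after changing the sign of an even number of layers,*

$$
\|f_1-r\phi\|_X\le\sqrt\varepsilon,\qquad \|f_l-f_1\|_X\le C\sqrt s\quad\text{for all }l .
$$

Combining these propositions gives our main result.

**Theorem 5.** *Fix $K\ge2$, $\delta>0$, the law $\nu$, and setting (S) or (W). For every sufficiently small $\varepsilon$ there are a teacher with at most $2K$ states and a scale $s_0>0$ with the following property. For every $0<s\le s_0$ there is $N_0$ such that, for every $N\ge N_0$,*

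$$
\Pr\Big[\mathcal L(t)\ge(\rho_K-\delta)\,\mathcal L_0\ \text{ at all times }t\Big]\ge1-\delta .
$$

*For $s>s_0$, the same holds with the teacher multiplied by $(s/s_0)^K$.*

The minimum of $\mathcal L$ is zero whenever $N\ge2K$, since one layer can equal the teacher and the others the identity. The failure is therefore one of optimization alone. The task does not depend on $N$, and the constant $\rho_K=1$ for $K\ge3$ cannot be improved.

Smékal et al. use the loss at finitely many frequencies. In our normalization it is

$$
\mathcal L_L=\frac1{2L}\sum_{k=1}^L\big|(H-T)W\big|^2\big(e^{-2\pi jk/L}\big).
$$

With fixed poles, as in their analysis, the trap gives an exponential lower bound on the learning time.

**Proposition 6.** *Take the task of Theorem 5 and $s\le s_0$, freeze $A$, and run gradient flow on $\mathcal L_L$. There are $c>0$ and $N_0$ such that, whenever $N_0\le N\le e^{cL}$, with probability at least $1-2\delta$ we have $\mathcal L_L(t)\ge(\rho_K-2\delta)\mathcal L_0$ for all $t\le e^{cL}$.*

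In contrast, a single layer keeps the $1/N$ speed-up on the same tasks.

**Proposition 7.** *Suppose $\nu$ has infinite support. Train a one-layer SSM, initialized as in Section 2, on a task from Theorem 5. For all $s,\delta'>0$ there is $t_*$ such that, for all large $N$, $\mathcal L(t_*/N)\le\delta'\mathcal L_0$ with probability at least $1-\delta'$.*

Finally, the landscape at depth two limits how bad a size-independent local minimum can be.

**Proposition 8.** *Let $K=2$. Suppose $(h_1,h_2)$ is a local minimum of $\mathcal L$, in the supremum norm on the circle, among pairs of layers with any number of states. Then $\mathcal L\le\frac45\mathcal L_0$.*

## 5 Conclusion

For one linear layer, more latent states make learning faster. For three or more single-channel layers, there are realizable tasks on which gradient flow from a small random initialization learns almost nothing at any large state size. The tendency of layers to equalize, which makes deep linear dynamics solvable, also gives every layer the same real zero.

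The tasks are worst-case constructions that depend on $K$, $\delta$ and the pole distribution, and we do not estimate $s_0$ or $N_0$. We have not determined the largest possible value of $\rho_2$. The argument uses scalar connections between layers and does not cover channel mixing, nonlinearities, or initialization at the identity.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Proposition 1.** In (S), substituting $z=(\zeta+z_0)/(1+z_0\zeta)$ gives

$$
G_\alpha=\frac{m}{1-\alpha}-\varepsilon\,\frac{2\alpha}{(1-\alpha)^2}\,(1-m)\cdot\frac{m}{m+\varepsilon\frac{1+\alpha}{1-\alpha}(1-m)} .
$$

On the circle, $(1-m)/m$ is purely imaginary. The last factor therefore has modulus at most one, and it tends to one for $\zeta\ne-1$, uniformly in $\alpha$. In (W), $G_\alpha=1+\varepsilon\alpha\zeta/(1-\varepsilon\alpha\zeta)$. In both cases

$$
G_\alpha=p_0(\alpha)\,m+\varepsilon q_0(\alpha)\,\psi_0+\varepsilon R_\alpha ,
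$$

where $\psi_0$ is $1-m$ or $\zeta$, and $R_\alpha$ is bounded on the circle and tends to zero in $X$, uniformly in $\alpha$.

The ratio $q_0/p_0$ is injective and $\nu$ is not a point mass, so $p_0,q_0$ are linearly independent in $L^2(\nu)$. Let $p,q$ be their Gram–Schmidt orthonormalization, and put $\phi=\langle p_0,p\rangle m$ and $\psi=\langle q_0,q\rangle\psi_0$. Integrating the expansion against $p$, against $q$, and against $w\perp p,q$ proves the first three claims. The last follows from $p(\alpha)\phi=p_0(\alpha)m$. ∎

**Proof of Proposition 2.** Let $\mathbb B$ be the closed disc of radius $(1-\gamma)/2$ about $-\gamma$. Convergence in $H^2$ implies uniform convergence on $\mathbb B$. By Rouché's theorem, if $d$ is small and $\|F-P^K\|\le d$, then $F$ has no zero on $\partial\mathbb B$ and exactly $K$ zeros $-\gamma+r_i$ inside. We claim that, for small $d$, if these zeros are real then

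$$
\|F-Y\|^2\ge\|E\|^2+(1-\beta\Lambda^2)\|F-P^K\|^2. \tag{6}
$$

Write $F=Q\prod_i(\zeta+\gamma-r_i)$. As $d\to0$, we have $r=(r_i)\to0$ and $Q\to1$ uniformly on $\mathbb B$. With $S=\sum_ir_i$,

$$
F_{K-1}=-SQ_0+O(|r|^2),\qquad 2F_{K-2}=(S^2-|r|^2)Q_0+O(|r|^3).
$$

Here $\sum_ir_i^2=|r|^2$ because the zeros are real. Also $MF_0=O(|r|^3)$, since either $K\ge3$ or $M=0$. Using $S^2\le K|r|^2$, we obtain

$$
\beta F_{K-1}^2-2\langle E,F\rangle=\beta|r|^2(1+o(1))\ge0 .
$$

Since $(P^K)_{K-1}=0$, we have $F_{K-1}^2\le\Lambda^2\|F-P^K\|^2$. Inserting these two inequalities into $\|F-Y\|^2=\|F-P^K\|^2-2\langle E,F\rangle+\|E\|^2$ proves (6).

Fix such a $d$, and define $\kappa>0$ by

$$
(\|E\|+5\kappa)^2=\|E\|^2+(1-\beta\Lambda^2)d^2 .
$$

Let $\mathcal U$ be the open set where $\|F-P^K\|<\min(d,\kappa)$ and $|f_l-P|<|P|$ on $\partial\mathbb B$ for every $l$. Along a path as in the statement, the triangle inequality gives $\|F-Y\|<\|E\|+4\kappa$.

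Initially each $f_l$ has exactly one zero in $\mathbb B$. As long as $\|F-P^K\|\le d$, no $f_l$ vanishes on $\partial\mathbb B$, so by the argument principle each keeps exactly one zero there. That zero is real, because non-real zeros come in conjugate pairs. Hence (6) applies. It rules out $\|F-P^K\|=d$, so it applies along the whole path. ∎

**Proof of Proposition 3.**

*Step 1: reduction to an arc.* On $\Pi$ define

$$
V(f)=\tfrac12\|f^K-Y\|^2,\qquad R(f)=\frac{\langle Y,f^K\rangle}{\|f^K\|}.
$$

The function $R$ depends only on the direction of $f$. Where $R>0$, we have $\min_{x>0}V(xf)=\frac12(\|Y\|^2-R(f)^2)$, and critical points of $V$ correspond one-to-one to critical directions of $R$. The point $P$ is critical for $V$, because $\langle E,P^{K-1}g\rangle=0$ for all $g\in\Pi$.

We will find a closed arc $I$ of directions with the following property:

> $(\ast)$ The directions of $\phi$ and $P$ are interior to $I$. On $I$, $R$ is positive and $P$ is its only critical direction. At both endpoints, $R<R(\phi)$.

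In particular, $(\ast)$ gives $\sigma>0$.

*Step 2: depth $K\ge3$.* First take $\gamma=1$ and $E=0$. For $f=1+\lambda\zeta$,

$$
R=\frac{S(\lambda)}{\sqrt{S(\lambda^2)}},\qquad S(\lambda)=\sum_k\binom Kk^2\lambda^k .
$$

The function $\chi(u)=\log S(e^u)$ has $\chi''>0$, and $\frac{d}{du}\log R=\chi'(u)-\chi'(2u)$ at $\lambda=e^u$. So the only critical point with $\lambda>0$ is a nondegenerate maximum at $\lambda=1$. At $\lambda=0$ we have $R=1$ and $R'=K^2>0$, and $R$ is symmetric under exchanging the two coefficients of $f$. Thus $R\ge1$ on the quadrant between $1$ and $\zeta$, which contains $\phi$. A slightly larger arc $I$ satisfies $(\ast)$, with $R<1$ at its endpoints.

Now let $\gamma\uparrow1$ and $M=(1-\gamma)^{1/4}$. Choose $0<\beta<\min(M,\Lambda^{-2})$ so small that $\|E\|\ge\frac12M(1-\gamma^2)^{-1/2}$. Since $\beta,M\to0$, the term $\langle E,f^K\rangle=\beta(f^K)_{K-2}+M(f^K)_0$ tends to zero in $C^2$ on unit vectors $f\in\Pi$. So $R$ converges in $C^2(I)$ to the function above. For $\gamma$ near one it still has a single critical direction in $I$, which must be $P$, and $(\ast)$ persists. Meanwhile $\|E\|\to\infty$ and $\|P^K\|\le2^K$, so $\|E\|^2/\|Y\|^2\to1$.

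*Step 3: depth two.* In (S), take $\gamma=0$ and $\frac12<\beta<1$, so that $\Lambda=1$. For $f=\zeta+\lambda$,

$$
R=\frac{1+\beta\lambda^2}{\sqrt{1+4\lambda^2+\lambda^4}} .
$$

Its derivative with respect to $\lambda^2$ has the sign of $(2\beta-4)+(4\beta-2)\lambda^2$. This is negative for $\lambda^2<(2-\beta)/(2\beta-1)$, a bound that exceeds one. Since $\phi$ corresponds to $\lambda=1$, the arc $|\lambda|\le\lambda_1$ satisfies $(\ast)$ for $\lambda_1$ slightly above one. The ratio $\|E\|^2/\|Y\|^2=\beta^2/(1+\beta^2)$ tends to $\frac12$ as $\beta\uparrow1$.

In (W), take $\beta<\frac12$ and then $\gamma>0$ small, so that $\Lambda$ is near one. For $f=1+\lambda\zeta$,

$$
R=\frac{k_0+k_1\lambda+k_2\lambda^2}{\sqrt{1+4\lambda^2+\lambda^4}},\qquad k_0=\beta+\gamma^2,\quad k_1=(4-2\beta)\gamma,\quad k_2=1+\beta\gamma^2 .
$$

For small $\gamma$, $R$ is positive and $k_2>2k_0$. The derivative $R'$ has the sign of

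$$
k_1+(2k_2-4k_0)\lambda+(4k_2-2k_0)\lambda^3-k_1\lambda^4 .
$$

By Descartes' rule, this polynomial has exactly one positive and one negative root. The direction $\lambda=\infty$ is not critical, since $k_1\neq0$. So on the projective line, $R$ has a maximum at $P$, a minimum at some $\lambda<0$, and no other critical point. Removing a small arc around the minimum leaves an arc that satisfies $(\ast)$, with $\phi$ at $\lambda=0$. The ratio $\|E\|^2/\|Y\|^2$ tends to $\frac15$ as $\gamma\to0$ and $\beta\uparrow\frac12$. This completes part 1.

*Step 4: the teacher.* Write $Y=\tilde Y/(1+\gamma\zeta)^{K-1}$, where $\tilde Y$ is a polynomial of degree at most $2K-1$. Set

$$
T=\frac{c_T\,\tilde Y}{\prod_{i=1}^{2K-1}(1+\gamma_i\zeta)},
$$

with distinct $\gamma_i\in(0,1)\setminus\{z_0\}$. Let $K-1$ of the $\gamma_i$ tend to $\gamma$. In (S), let the other $K$ tend to $1$ and take $c_T=2^K$. In (W), let them tend to $0$ and take $c_T=1$.

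Since $|1+\zeta|\le2|1+\gamma_i\zeta|$, the functions $m^KT$ converge to $Y$ boundedly almost everywhere, hence in $L^2$. As a function of $z$, $T$ is bounded at infinity and has at most $2K-1$ poles, all simple, real and outside the closed disc. Partial fractions express it through at most $2K$ modes $g_a$, counting the constant $g_0$. This proves part 2.

*Step 5: the tied flow.* Let $\Sigma$ be the open sector over $I$. By $(\ast)$ there is a level $v>\min_{x>0}V(x\phi)$ such that $V>v$ on $\partial\Sigma$. The set $\Omega=\{f\in\Sigma:V(f)\le v\}$ is compact, $V=v$ on its boundary, and $P$ is its only critical point. Take a small open ball $\mathcal B\subset\Pi$ about $P$ whose closure lies in the interior of the given neighborhood. In the coordinates $x\phi+y\psi$, there is $c>0$ with $|\nabla V|^2\ge2c$ on $\Omega\setminus\mathcal B$. Put $T_0=2Kv/c$.

As $\varepsilon\to0$, we have $JJ^*\to\phi\otimes\phi$ and $Y_\varepsilon\to Y$. So on bounded time intervals the tied solution converges to $x(t)\phi$, where $x$ solves (4) from $x(0)=r$. Since $x(t)\to(\sigma/\eta)^{1/K}$, which minimizes $V(x\phi)$, there is a fixed time $t_1$ with $V(x(t_1)\phi)<v$.

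Restart at $t_1$ with $w=0$, and define

$$
\hat f=\big(x(t_1)+\langle w,p\rangle\big)\phi+\varepsilon\langle w,q\rangle\psi\in\Pi .
$$

During the next $T_0/\varepsilon^2$ units of time, the energy bound gives $\|w\|=O(1/\varepsilon)$. By Proposition 1, $f-\hat f=o(1)$ uniformly on this interval, as long as $\hat f\in\Omega$. Since $\mathcal L$ is nonincreasing,

$$
V(\hat f)=\mathcal L+o(1)\le V(x(t_1)\phi)+o(1)<v .
$$

So $\hat f$ cannot leave $\Omega$. While $\hat f\notin\mathcal B$,

$$
-\dot{\mathcal L}=K\|\dot w\|^2\ge K\big(D_1[\phi_\varepsilon]^2+\varepsilon^2D_1[\psi_\varepsilon]^2\big)\ge\frac{\varepsilon^2}{K}\big(|\nabla V(\hat f)|^2-o(1)\big)\ge\frac{c\,\varepsilon^2}{K}.
$$

If this held throughout the interval, the loss would fall by $2v$, which is impossible. So $\hat f$ enters $\mathcal B$, and for small $\varepsilon$, $f$ enters the given neighborhood. ∎

## Appendix B: From random initialization to the trap

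**Proof of Proposition 4.** Constants $C,c$ may depend on $Y,K,\nu,\mathcal C,C_0$, but not on $\varepsilon$, $s$ or $r\le1$. Write $f_l=x_l\phi_\varepsilon+e_l$ with $x_l=s\xi_l+\langle w_l,p\rangle$. If $Q$ is the projection onto $p^\perp$, then

$$
\dot x_l=D_l[\phi_\varepsilon],\qquad \dot e_l=JQJ^*D_l,\qquad \|JQJ^*\|\le C\varepsilon^2. \tag{7}
$$

Changing the sign of an even number of layers maps solutions to solutions.

*Step 1: the signs settle.* Divide $f_l$ by $s$ and measure time in units of $s^{2-K}$. As $(s,\varepsilon)\to0$, the solution converges to $\tilde x_l\phi$ on compact intervals of existence of

$$
\dot{\tilde x}_l=\sigma\prod_{k\ne l}\tilde x_k,\qquad \tilde x(0)=\xi .
$$

The differences $\tilde x_l^2-\tilde x_k^2$ are conserved. If $l_*$ indexes the smallest $|\xi_l|$, then

$$
\frac{d}{dt}\prod_l\tilde x_l\ \ge\ \sigma\prod_{k\ne l_*}(\xi_k^2-\xi_{l_*}^2)>0 .
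$$

Whether or not the solution blows up in finite time, the product therefore tends to $+\infty$, and all ratios $|\tilde x_l/\tilde x_k|$ tend to one. By continuous dependence and compactness of $\mathcal C$, for small $s,\varepsilon$ there is a time $t_1\le Cs^{2-K}$ at which, after an even number of sign changes,

$$
s\le x_l\le Cs,\qquad x_l\le1.2\,x_k,\qquad \|e_l\|_X\le C\varepsilon s\qquad\text{for all }l,k .
$$

The last bound follows from (5) and (7).

*Step 2: growth inside a cone.* Consider the region where $x_1\le r$, $0<x_l\le2x_k$ and $\|e_l\|_X\le\sqrt\varepsilon\,x_l$ for all $l,k$. There,

$$
\dot x_l=\big(\sigma+O(\sqrt\varepsilon+r^K)\big)\prod_{k\ne l}x_k .
$$

Fix $r$ so that, for small $\varepsilon$, the error is at most $\sigma/10$. Let $x_0=\min_lx_l(t_1)$ and $U=\int_{t_1}^t2\sigma\prod_kx_k$. Then

$$
x_0^2+0.9\,U\le x_l^2\le1.44\,x_0^2+1.1\,U ,
$$

so all ratios $x_l/x_k$ stay below $2$. Also $\|\dot e_l\|_X\le C\varepsilon^2\dot x_l$, so $\|e_l\|_X\le C\varepsilon x_l$. The solution therefore stays in the region until $x_1=r$. Since $\dot x_1\ge c\,x_1^{K-1}$, this happens at a time $t_2$ bounded in terms of $s$. At that time, $\|f_1-r\phi\|_X\le C\varepsilon\le\sqrt\varepsilon$.

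*Step 3: the layers equalize.* Let $\Delta x=x_1-x_l$ and $\Delta e=e_1-e_l$. We have

$$
(D_1-D_l)[g]=-\Big\langle Y_\varepsilon-F,\ g\,(\Delta x\,\phi_\varepsilon+\Delta e)\prod_{k\ne1,l}f_k\Big\rangle .
$$

For $g=\phi_\varepsilon$, the coefficient of $\Delta x$ is $-\big(\sigma+O(\sqrt\varepsilon+r^K)\big)\prod_{k\ne1,l}x_k$. We may take $r$ small enough that it is negative. By (7), the upper right derivatives then satisfy

$$
\frac{d}{dt}|\Delta x|\le Cx_1^{K-2}\|\Delta e\|_X,\qquad \frac{d}{dt}\|\Delta e\|_X\le C\varepsilon^2x_1^{K-2}\big(|\Delta x|+\|\Delta e\|_X\big).
$$

So for small $\varepsilon$, the quantity $Z=|\Delta x|+\|\Delta e\|_X/\varepsilon$ obeys

$$
\dot Z\le C\varepsilon x_1^{K-2}Z\le\frac12\,\frac{\dot x_1}{x_1}\,Z .
$$

As $Z(t_1)\le Cs$ and $x_1(t_1)\ge s$, we get $Z(t_2)\le Cs\sqrt{r/s}\le C\sqrt s$. ∎

The next lemma is a standard kernel-limit argument (Jacot et al., 2018; Chizat et al., 2019), applied to each layer.

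**Lemma 9.** *Fix a task, $s$ and $t_*$. Let $f^N(t)$ be the layers of the $N$-state model at time $t/N$, and let $f(t)$ solve (2) from the same initial value. With probability tending to one, $f^N$ exists on $[0,t_*]$. Moreover $\sup_{t\le t_*}\max_l\|f_l^N-f_l\|_X\to0$ in probability.*

**Proof.** Write $G_i=mg_{a_{li}}$, and let $G_i'$ be its derivative with respect to the pole. The chain rule gives $\dot f_l^N=\mathcal K_l^ND_l(f^N)$, where

$$
\mathcal K^N_l=\frac1N\sum_i\Big[(b_{li}^2+c_{li}^2)\,G_i\otimes G_i+b_{li}^2c_{li}^2\,G_i'\otimes G_i'\Big].
$$

Terms belonging to frozen parameters are omitted.

The initial layers, and hence $\mathcal L(0)$, are bounded in probability. The energy bound gives $\|\theta(t/N)-\theta(0)\|^2\le t_*\mathcal L(0)/N\to0$. So with probability tending to one, the poles stay in a fixed compact subset of $(-1,1)$ and the flow exists.

At initialization, $\sum_ic_{li}^2$ is bounded in probability, $N^{-1}\sum_ib_{li}^2\to1$, and $N^{-1}\max_ib_{li}^2\to0$. These properties persist under the vanishing displacement. The terms containing $c_{li}^2$ therefore tend to zero. The remaining term converges to $\int G_\alpha\otimes G_\alpha\,d\nu=JJ^*$ in operator norm, uniformly in $t\le t_*$, by the law of large numbers and uniform continuity of $a\mapsto mg_a$.

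The solution of (2) stays bounded by its energy bound, and $D_l$ is Lipschitz on bounded sets. Grönwall's inequality completes the proof. ∎

**Proof of Theorem 5.** Choose $Y$ by Proposition 3, and $\mathcal U,\kappa$ by Proposition 2.

*Initialization.* We have $f_l(0)=s(\xi_l\phi_\varepsilon+n_l)$, with

$$
\xi_l=\frac1s\sum_ib_{li}c_{li}\,p(\alpha_{li}),\qquad n_l=\frac1s\sum_ib_{li}c_{li}\big(G_{\alpha_{li}}-p(\alpha_{li})\phi_\varepsilon\big).
$$

Conditionally on the poles and the $b_{li}$, these are Gaussian. The $\xi_l$ are independent, with variances tending to one. By Proposition 1,

$$
\mathbb E\big[\|n_l\|_X^{2K}\,\big|\,a,b\big]\le C\varepsilon^{2K}\Big(\frac1N\sum_ib_{li}^2\Big)^K .
$$

So we can fix $\mathcal C$ and $C_0$, independently of $\varepsilon$ and $s$, such that (5) holds with probability at least $1-\delta/2$ for all large $N$.

*Entering the trap.* Take $r$ from Proposition 4, and choose $\kappa'>0$ so that all tuples with $\max_l\|f_l-P\|_X<3\kappa'$ lie in $\mathcal U$. Fix $\varepsilon\le\kappa$ small enough for Proposition 4, for Proposition 3 with the $\kappa'$-ball about $P$, and for

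$$
\frac{(\|E\|-\varepsilon)^2}{(\|Y\|+\varepsilon)^2}\ge\rho_K-\delta .
$$

At the time given by Proposition 4, the solution of (2) is, up to signs, within $C\sqrt s$ of the tied state $(f_1,\dots,f_1)$. The tied solution from that state comes within $\kappa'$ of $P$ in a time that is bounded independently of $s$. Over that time both solutions stay in a bounded set, so by Grönwall's inequality they differ by at most $C(\varepsilon)\sqrt s$. Choose $s_0$ small enough for Proposition 4 and so that this difference is below $\kappa'$.

For each $s\le s_0$, the solution of (2) thus comes within $2\kappa'$ of $(P,\dots,P)$, up to an even number of signs, before a deterministic time $t_*$. By Lemma 9, for all large $N$ the actual model enters $\mathcal U$, up to the same signs, with probability at least $1-\delta$.

*Staying there.* The loss is nonincreasing, so Proposition 2 with $Y'=Y_\varepsilon$ gives $\|F-Y_\varepsilon\|\ge\|E\|-\varepsilon$ at all later times. By monotonicity, the same bound holds at earlier times. Since $2\mathcal L_0\le(\|Y\|+\varepsilon)^2$, the claim follows.

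Finally, (2) is invariant under $f_l\mapsto\lambda f_l$ and $Y_\varepsilon\mapsto\lambda^KY_\varepsilon$, up to a change of time unit. The trap scales in the same way, and Lemma 9 holds for every $s$. Taking $\lambda=s/s_0$ proves the last assertion. ∎

## Appendix C: Finite sequences, one layer, and two layers

**Proof of Proposition 6.** Choose $R>1$ so that $W$, $T$ and all possible frozen modes $g_a$ are analytic and uniformly bounded on $|z|\le R$. Suppose two functions are analytic and bounded by $B_0$ on that disc. By Cauchy's estimates, their inner product and its discretization at the $L$-th roots of unity differ by at most $2B_0^2R^{-L}/(1-R^{-L})$.

Let $\theta$ collect the $b_{li}$ and $c_{li}$. On that disc, $|h_l|\le C\|\theta\|^2$. With probability tending to one, $\|\theta(0)\|^2\le CN$. The energy bound for $\mathcal L_L$ then makes $\|\theta(t)\|$ at most polynomial in $N$ and $t$. So for small $c$ and large $N_0$, whenever $N_0\le N\le e^{cL}$ and $t\le e^{cL}$,

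$$
|\mathcal L_L-\mathcal L|\le R^{-L/2},\qquad \|\nabla\mathcal L_L-\nabla\mathcal L\|\le R^{-L/2}
$$

along the trajectory. Note that $L\to\infty$ as $N\to\infty$.

The proof of Lemma 9 acquires only a vanishing forcing term, so the model enters $\mathcal U$ as before. Since $\mathcal L_L$ is nonincreasing, $\mathcal L$ can rise by at most $2R^{-L/2}$ before time $e^{cL}$. For large $N_0$, this is within the tolerance of Proposition 2. Hence $\mathcal L_L\ge(\rho_K-\delta)\mathcal L_0-R^{-L/2}$ from the entry time until time $e^{cL}$, and also before entry by monotonicity. ∎

**Proof of Proposition 7.** Let $\mu$ be the law of the poles. The proof of Lemma 9 applies to one layer with modes $Wg_a$ in $H^2$. The limiting residual is

$$
e^{-t\mathcal K}\big(TW-h(0)W\big),\qquad \mathcal K=\int Wg_a\otimes Wg_a\,d\mu(a).
$$

If $\mathcal Ke=0$, then the analytic function $a\mapsto\langle e,Wg_a\rangle$ vanishes on the infinite compact set $\operatorname{supp}\mu$, and hence identically. So $e\perp z^kW$ for all $k\ge0$. The rational function $W$ has no zeros in the open disc, so it is outer, and its polynomial multiples are dense in $H^2$. Therefore $e=0$.

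Thus $\mathcal K$ is positive and injective, and $e^{-t\mathcal K}\to0$ strongly. The expected squared norm of the limiting residual equals

$$
\|e^{-t\mathcal K}TW\|^2+s^2\int\|e^{-t\mathcal K}Wg_a\|^2\,d\mu(a).
$$

This does not depend on $N$ and tends to zero as $t\to\infty$. Markov's inequality and Lemma 9 complete the proof. ∎

**Proof of Proposition 8.** In this proof, inner products carry the weight $|W|^2$. Let $e=T-H$. Stationarity under rescaling $h_1$ gives $\langle e,H\rangle=0$. The second-order condition in a direction $(k_1,k_2)$ is

$$
2\langle e,k_1k_2\rangle\le\|k_1h_2+k_2h_1\|^2 .
$$

Divided differences of $g_a$ near $a=0$ approximate every monomial uniformly. The inequality therefore extends to all $k_1,k_2$ with real coefficients that are analytic in the disc and continuous on its closure.

For $\lambda>0$, let $k_1$ be the outer function with $k_1(0)>0$ and boundary modulus

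$$
|k_1|^2=(|e|+\lambda)\,\frac{|h_1|+\lambda}{|h_2|+\lambda},
$$

and let $k_2=e/k_1$. This modulus is positive, Lipschitz and symmetric under conjugation, so both functions are admissible. Both $|k_1h_2|^2$ and $|k_2h_1|^2$ are at most $(|e|+\lambda)(|h_1|+\lambda)(|h_2|+\lambda)$. Letting $\lambda\to0$ and applying Cauchy–Schwarz gives $2\|e\|^2\le4\|e\|\,\|H\|$, that is, $\|e\|\le2\|H\|$. Therefore

$$
\|T\|^2=\|e\|^2+\|H\|^2\ge\tfrac54\|e\|^2 ,
$$

which is the claim. ∎
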